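# An exponential statistical–computational gap for the Wasserstein distance between mixing measures in topic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $K$ topics of a topic model are known, the log-likelihood of the mixture weights is concave, and the Wasserstein distance between two mixing measures is the value of a linear program. We show that, under standard cryptographic assumptions, optimal estimation of this distance is nevertheless intractable. If learning parity with noise (LPN) is subexponentially hard, there are anchor-word topic matrices for which documents of $(\log K)^{O(1)}$ words suffice for consistent estimation, while every polynomial-time estimator has constant error on documents of $K^{1-o(1)}$ words. Under the ordinary LPN assumption, the two lengths are $K^{\gamma}$ and $K^{1-\gamma}$, for any $\gamma>0$. The exponent is sharp: for every topic matrix and ground metric, the maximum likelihood plug-in estimator with $KN\log(eN)$ words attains, up to a universal constant, the minimax risk for $N$ words. The same separation holds for the length of honest confidence intervals.

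## 1. Introduction

This paper determines how many additional observations may be needed to estimate the Wasserstein distance between mixing measures when the estimator must run in polynomial time.

Since the work of Nguyen [3], this distance has been the standard way to compare mixtures. Bing, Bunea and Niles-Weed [1] characterized it as the largest jointly convex extension of a metric on the components, and named it the Sketched Wasserstein Distance. One of their reasons for requiring convexity is computational. For topic models, they also showed that the likelihood plug-in estimator of [2] is minimax optimal, up to logarithms and powers of a condition number of the topic matrix.

That condition number is large whenever some topics are nearly duplicates or nearly linearly dependent. These are the cases in which the choice of a Wasserstein distance matters most, since it charges little for confusing similar topics. Two problems therefore remain, even when the topics are known:

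(i) Is there a polynomial-time estimator of the distance that is nearly minimax for every topic matrix?

(ii) Are there polynomial-time confidence intervals of nearly optimal length when the number of topics grows?

One might expect positive answers. The parameter space is a simplex, the model is linear, and the distance is a maximum of linear functionals. Each of those functionals can be estimated at its minimax rate by convex programming [5–7].

We show that, assuming LPN, both answers are negative, and by essentially the largest possible margin.

## 2. Our contributions

### 2.1. Background on topic models

A topic matrix $A\in\mathbb R^{p\times K}$ has columns $A_1,\dots,A_K$ in the probability simplex $\Delta_p$. A document of length $N$ with weights $\alpha\in\Delta_K$ consists of $N$ independent words drawn from $A\alpha$. The matrix has *anchor words* if each topic gives positive probability to a word that no other topic uses. In that case $\alpha$ is identifiable.

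Given a metric $d$ on the topics, the Wasserstein distance between the mixing measures $\sum_j\alpha_j\delta_{A_j}$ and $\sum_j\beta_j\delta_{A_j}$ is
$$
W(\alpha,\beta)=\max\{f^\top(\alpha-\beta):\ f_j-f_l\le d(A_j,A_l)\text{ for all }j,l\}.
$$

Throughout, $A$ and $d$ are known. The minimax risks for the mixing measure and for the distance are
$$
\mathcal R_N(A)=\inf_{\hat\alpha}\sup_{\alpha\in\Delta_K}\mathbb E\,W(\hat\alpha,\alpha),
\qquad
\mathcal D_N(A)=\inf_{\hat W}\sup_{\alpha,\beta\in\Delta_K}\mathbb E\,|\hat W-W(\alpha,\beta)|.
$$
The second risk refers to two independent documents of length $N$. By the triangle inequality, $\mathcal D_N\le2\mathcal R_N$.

A procedure is *efficient* if it is a randomized algorithm that receives $A$ and $d$, with rational entries, together with the documents, and runs in time polynomial in the length of this input. In particular, it may enumerate all topics and all words.

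### 2.2. The cost of polynomial-time estimation

Our main result, Theorem 2, constructs topic matrices on which efficient estimators need almost $K$ times as many words as unrestricted ones. Theorem 1 shows that the plug-in estimator never loses much more than this factor. On our matrices, the two theorems give the following document lengths for consistent estimation.

| | Ordinary LPN | Subexponential LPN |
|---|---|---|
| Sufficient, unrestricted time | $K^\gamma$ | $(\log K)^{O(1)}$ |
| Necessary, polynomial time | $K^{1-\gamma}$ | $K^{1-o(1)}$ |
| Sufficient, polynomial time | $K^{1+2\gamma}$ | $K(\log K)^{O(1)}$ |

Only the middle row is conditional. The ground metric in these examples is the total variation distance between topics.

Gaps between statistical and computational sample complexity are known in classification [9, 10], sparse principal component analysis [11] and sparse regression [12]. They are also known for latent variable models with unknown components [13–15], where [15] uses noisy parities as we do. Closest in subject, Niles-Weed and Rigollet [16] prove a statistical query lower bound for estimating Wasserstein distances in a model with a hidden subspace.

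Those problems involve a search over a nonconvex model. Here every component is listed in the input, and the likelihood can be maximized over the whole model in polynomial time.

For known topics, Sontag and Roy [17] prove hardness of Bayesian inference on worst-case documents, and Arora et al. [4] give efficient estimators under conditioning assumptions. Chen et al. [8] determine the sample complexity of general convex models up to polynomial factors, without restricting running time. To our knowledge, no computational lower bound on the risk of estimating a mixing measure over a known finite dictionary was previously available.

### 2.3. Inference with a growing number of topics

The confidence intervals of [1] are asymptotically valid for fixed $K$. Theorem 3 limits what any efficient extension to growing $K$ can achieve. On our matrices, honest intervals of vanishing length exist for very short documents, but efficient honest intervals have constant length even for nearly $K$ words.

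## 3. Polynomial-time estimation of the Wasserstein distance between mixing measures

### 3.1. Review of learning parity with noise

Fix a rational $\nu\in(0,1/2)$. The *planted oracle* draws a uniform secret $s\in\mathbb F_2^n$ once. It answers each query with $(a,a\cdot s+e)$, where $a\in\mathbb F_2^n$ is uniform and $e\sim\mathrm{Bernoulli}(\nu)$, all independently. The *null oracle* returns independent uniform pairs $(a,y)\in\mathbb F_2^n\times\mathbb F_2$. The advantage of an algorithm is the absolute difference between its acceptance probabilities under the two oracles.

**Assumption 1 (LPN).** For some $\nu$, every randomized algorithm running in time $n^{O(1)}$ has advantage $o(1)$.

**Assumption 2 (subexponential LPN).** For some $\nu$ and some $c\in(0,1)$, every randomized algorithm running in time $2^{n^c}$ has advantage $o(1)$.

Both assumptions are standard in cryptography [18, 20]. The best known algorithms take time $2^{O(n/\log n)}$ [19].

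### 3.2. A finite sample upper bound for every topic matrix

Let $\hat\alpha\in\Delta_K$ have log-likelihood within $1$ of the maximum. Such a point can be computed efficiently by convex programming.

**Theorem 1.** *For every $A$, every metric $d$ and every $N\ge1$, if $\hat\alpha$ is computed from $N'\ge KN\log(eN)$ words, then*
$$
\sup_{\alpha\in\Delta_K}\mathbb E\,W(\hat\alpha,\alpha)\le500\,\mathcal D_N(A).
$$
*Consequently, the plug-in estimator $W(\hat\alpha,\hat\beta)$ has risk at most $1000\,\mathcal D_N(A)$.*

The proof is in Appendix A.1. It combines two classical tools, the Hellinger modulus [5] and bracketing of the likelihood [21]. See [22] for Hellinger rates without logarithms.

### 3.3. Computational lower bounds

**Theorem 2.** *Let $d$ be the total variation distance. In each of the cases below, there are explicit finite families $\mathfrak A_k$ of anchor-word topic matrices, with $K\to\infty$ as $k\to\infty$ and $p\le3K$, and lengths $N,N'$ such that*
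$$
\max_{A\in\mathfrak A_k}\mathcal R_N(A)\le\varepsilon,
$$
*while every efficient estimator $\hat W$ based on documents of length $N'$ satisfies*
$$
\max_{A\in\mathfrak A_k}\ \sup_{\alpha,\beta\in\Delta_K}\mathbb E\,|\hat W-W(\alpha,\beta)|\ \ge\ \frac1{32}-o(1).
$$
*For large $k$, the parameters satisfy the following.*

*(a) Under Assumption 1, for any fixed $\gamma\in(0,1)$: $\ N\le K^\gamma$, $\ \varepsilon\le(\log K)^{-1/\gamma}$ and $N'\ge K^{1-\gamma}$.*

*(b) Under Assumption 2: $\ N=(\log K)^{O(1)}$, $\ \varepsilon=o(1)$ and $N'=K^{1-o(1)}$.*

*(c) Under Assumption 2: $\ N=K^{o(1)}$, $\ \varepsilon\le K^{-1/\log\log K}$ and $N'=K^{1-o(1)}$.*

*The lower bound holds with $\beta$ fixed and known. It therefore also applies to $\sup_\alpha\mathbb E\,W(\hat\alpha,\alpha)$ for every efficient $\hat\alpha$.*

The construction is given in Section 4, and the proof is completed in Appendix A.6.

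**Corollary 1.** *Under Assumption 1, the factor $K$ in Theorem 1 cannot be replaced by $K^a$ for any $a<1$, whichever efficient estimator and universal constant are used.*

This follows from Theorem 2(a) with $3\gamma<1-a$.

**Remark 1 (Need for an assumption).** In case (b), the estimator with risk $\varepsilon$ runs in quasi-polynomial time. It solves a linear program whose separation problem is an NP search problem. If $\mathrm P=\mathrm{NP}$, it is therefore efficient in all three cases, so some complexity assumption is unavoidable.

**Remark 2 (Scope).** Our matrices are designed for the purpose and are badly conditioned, so there is no conflict with [1]. The time spent processing $A$ counts toward the running time. Corollary 1 is sharp for the overhead in document length. We do not determine the largest possible ratio of *risks* at a common length, which case (c) shows is at least of order $K^{1/\log\log K}$.

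## 4. A family of hard topic matrices

Most of our topics lie in one small cluster, divided into $B$ blocks. The weights in block $b$ can record a reversible computation that turns a string $s_b$ into $L_bs_b$, for a known matrix $L_b$. The words reveal noisy parities of the outputs $L_bs_b$. The Wasserstein distance reveals whether the inputs $s_b$ agree.

The main difficulty is the statistical upper bound. It must hold on the entire simplex, where most weight vectors record no computation at all. We obtain it from an inequality that is valid for all signed vectors.

### 4.1. A linear encoding of a reversible computation

Let $k\ge8$, let $q\ge k^8$ be a power of two, and set
$$
n=k^k,\qquad m=q^{2k+3}.
$$

**Proposition 1.** *There is an integer $T\le8(k+1)^2$ with the following property. Put*
$$
K_0=Tq^{8k-1},\qquad \theta=\frac1{Tq^{2k-1}},\qquad \varepsilon_0=2T\sqrt{3k/q}.
$$
*There are a matrix $F\in[-1,1]^{m\times K_0}$, matrices $G_L\in[-1,1]^{Tm\times K_0}$ and vectors $w(L,s)\in\Delta_{K_0}$, indexed by $L\in GL_n(\mathbb F_2)$ and $s\in\mathbb F_2^n$, such that:*

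*(i) $Fw(L,s)=c(s)/m$, where $c(s)\in\{\pm1\}^m$ and $|c(s)^\top c(s')|\le mk^2/q$ for $s\ne s'$.*

*(ii) There is a fixed set of readout rows $\iota$, each with a fixed linear form $\lambda_\iota:\mathbb F_2^n\to\mathbb F_2$, for which*
$$
(G_Lw(L,s))_\iota=\theta\,(-1)^{\lambda_\iota(Ls)}.
$$
*All other coordinates of $G_Lw(L,s)$ vanish.*

*(iii) For every $L$ and every $v\in\mathbb R^{K_0}$,*
$$
\|Fv\|_1\le T\|G_Lv\|_1+\varepsilon_0\|v\|_1.
$$

*Given its indices, each of these objects can be computed in time polynomial in $K_0$.*

The proof is in Appendix A.2. Its ingredients are low-degree extension and partial summation [23, 24], the three-register simulation of Ben-Or and Cleve [25], Bennett's erasure of the input [26], and the incoherence of polynomial evaluation used by DeVore [27]. The new point is that together they nearly conserve an $\ell_1(\ell_2)$ norm along the computation, for arbitrary signed weights.

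### 4.2. The topic matrix

Choose an integer $B$ with $q^{8k}\le B\le2^{n/2}$, and matrices $L_1,\dots,L_B\in GL_n(\mathbb F_2)$. There are *hidden* topics $(b,u)\in[B]\times[K_0]$ and *visible* topics $(h,i,j)\in[m]\times\{0,1\}^2$. Thus
$$
K=BK_0+4m,\qquad B\le K\le Bq^{8k}.
$$

We first define a matrix $A^0$. Each topic emits a word according to the table below. In it, $*$ is a blank word, $\sigma$ is a random sign, and $h'\in[m]$ and $\iota\in[Tm]$ are uniform.

| Probability | Hidden topic $(b,u)$ | Visible topic $(h,i,j)$ |
|---|---|---|
| $1-2/q$ | $*$ | $(\mathrm{row},h,i)$ or $(\mathrm{col},h,j)$, equally likely |
| $1/q$ | $(\mathrm{link},h',\sigma)$, with $\mathbb E[\sigma\mid h']=-F_{h'u}$ | $(\mathrm{link},h',\sigma)$, with $\mathbb E[\sigma\mid h']=(-1)^{i+j}\mathbf 1\{h'=h\}$ |
| $1/q$ | $(\mathrm{block},b,\iota,\sigma)$, with $\mathbb E[\sigma\mid\iota]=(G_{L_b})_{\iota u}$ | $*$ |

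For fixed $h$, the row and column words reproduce the four affinely dependent distributions used in [1] to show that the triangle inequality can fail. These words do not reveal the contrast $\sum_{i,j}(-1)^{i+j}\alpha_{h,i,j}$.

To obtain $A$, let each topic emit its own new anchor word with probability $1/K$, and follow $A^0$ otherwise. The vocabulary has size
$$
p=1+6m+2BTm+K\le3K.
$$
The family $\mathfrak A_k$ consists of these matrices, for all choices of $L_1,\dots,L_B$.

**Proposition 2.** *For every $A\in\mathfrak A_k$, there is an estimator based on $N=q^{8k}$ words with*
$$
\sup_{\alpha\in\Delta_K}\mathbb E\,W(\hat\alpha,\alpha)\le\varepsilon:=30k^3/\sqrt q.
$$

The proof is in Appendix A.3. Neither $N$ nor $\varepsilon$ depends on $B$.

### 4.3. Two priors that efficient procedures cannot distinguish

For $\mathbf s=(s_1,\dots,s_B)$, put $\bar c=B^{-1}\sum_bc(s_b)$, and define $\alpha^{\mathbf s}\in\Delta_K$ by
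$$
\alpha^{\mathbf s}_{b,\cdot}=\frac{w(L_b,s_b)}{2B},\qquad
\alpha^{\mathbf s}_{h,i,j}=\frac{1+(-1)^{i+j}\bar c_h}{8m}.
$$
Let $\beta$ spread mass $1/2$ uniformly over the hidden topics and mass $1/2$ uniformly over the visible topics.

We consider two experiments. In both, the $L_b$ are independent and uniform, $\mathbf s$ is independent of them, and a document of
$$
N'=\lfloor B^{1-1/k}\rfloor
$$
words is drawn from $A\alpha^{\mathbf s}$. Under $\mathbb P_1$, all the $s_b$ equal a single uniform string. Under $\mathbb P_0$, they are independent and uniform.

**Proposition 3.** *Under $\mathbb P_1$, $W(\alpha^{\mathbf s},\beta)\ge1/16$ surely. Under $\mathbb P_0$, $\mathbb E_0W(\alpha^{\mathbf s},\beta)\to0$ as $k\to\infty$.*

**Proposition 4.** *There is a randomized algorithm, running in time $K^{O(1)}$, that queries an LPN oracle of dimension $n$ and outputs a topic matrix and a document. With the planted oracle, its output is within $o(1)$ in total variation of the law of the matrix and document under $\mathbb P_1$. With the null oracle, the same holds for $\mathbb P_0$.*

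The proofs are in Appendices A.4 and A.5.

## 5. Inference for the Wasserstein distance in polynomial time

Fix $\delta\in(0,1/2)$. An interval $I$ is *honest* on $\mathfrak A_k$ if it contains $W(\alpha,\beta)$ with probability at least $1-\delta$, for all $A\in\mathfrak A_k$ and all $\alpha,\beta\in\Delta_K$.

**Theorem 3.** *In each case of Theorem 2, there is an honest interval of length $4\varepsilon/\delta$ based on documents of length $N$. Every efficient honest interval based on documents of length $N'$ satisfies*
$$
\max_{A\in\mathfrak A_k}\ \sup_{\alpha,\beta}\mathbb E\,|I|\ge\frac{1-2\delta}{16}-o(1).
$$

The proof is in Appendix A.7. The theorem covers debiased likelihood procedures, plug-in approximations of a limit law, and every bootstrap with polynomially many efficient replications.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

For nonnegative vectors, write $H^2(r,r')=\sum_y(\sqrt{r_y}-\sqrt{r'_y})^2$.

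**An inverse bound.** Suppose $H^2(A\alpha,A\beta)\le1/(4N)$. The laws of the corresponding documents of length $N$ are then within $1/2$ in total variation. Le Cam's argument, applied to the pairs $(\alpha,\alpha)$ and $(\beta,\alpha)$, gives $\mathcal D_N\ge W(\alpha,\beta)/4$.

For general $\alpha,\beta$, apply this to $\alpha$ and $\alpha+t(\beta-\alpha)$, with $t=(1+4NH^2(A\alpha,A\beta))^{-1}$. Since $H^2$ is convex and $W$ is homogeneous in $\alpha-\beta$, we obtain
$$
W(\alpha,\beta)\le4\mathcal D_N\,\bigl(1+4NH^2(A\alpha,A\beta)\bigr).\tag{1}
$$

**The Hellinger risk.** Let $r=A\alpha$, let $Y_1,\dots,Y_{N'}$ be the words, and put $x=N'/K$. Let $\mathcal G$ be the set of $g\in(\mathbb Z_{\ge0}/N')^K$ with $\|g\|_1\le1+K/N'$. Then
$$
|\mathcal G|=\binom{N'+2K}{K}\le(e(x+2))^K.
$$
For $g\in\mathcal G$, set $Z_g=\prod_i\sqrt{(Ag)_{Y_i}/r_{Y_i}}$. We have
$$
\mathbb EZ_g=\Bigl(\frac{\|g\|_1+1-H^2(Ag,r)}2\Bigr)^{N'}\le\exp\Bigl(\frac K2-\frac{N'}2H^2(Ag,r)\Bigr).
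$$

Round each coordinate of $\hat\alpha$ upward to obtain $\hat g\in\mathcal G$. Then $Z_{\hat g}\ge e^{-1/2}$, and so
$$
\mathbb E\,e^{N'H^2(A\hat g,r)/2}\le e^{1/2}\sum_{g\in\mathcal G}e^{N'H^2(Ag,r)/2}\,\mathbb EZ_g\le e^{(K+1)/2}|\mathcal G|.
$$
Also $H^2(A\hat g,A\hat\alpha)\le\|\hat g-\hat\alpha\|_1\le K/N'$. Jensen's inequality and the triangle inequality for $H$ give
$$
\mathbb EH^2(A\hat\alpha,r)\le\frac{4K+2+4\log|\mathcal G|}{N'}\le\frac{10\log(e(x+2))}{x}\le\frac{30}N,
$$
where the last step uses $x\ge N\log(eN)$. Substituting in (1) proves the theorem. ∎

### A.2. Proof of Proposition 1

Let $\mathbb F=\mathbb F_q$, and fix $S\subset\mathbb F$ with $|S|=k$. Index the $n$ coordinates of a string by $S^k$. For $s\in\mathbb F_2^n$, let $\tilde s$ be the unique polynomial on $\mathbb F^k$ that has degree less than $k$ in each variable and interpolates $s$. Interpolate matrices in the same way, in $2k$ variables.

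**Step 1: the computation.** Let $\Omega=\mathbb F^k\times\mathbb F^k$, with points $\omega=(x,x')$. A state is a triple of registers $f=(f^1,f^2,f^3):\Omega\to\mathbb F^3$. An *elementary step* has the form
$$
f^j\leftarrow f^j+Mf^i,\qquad i\ne j,
$$
where $M$ is one of the following operators:

- multiplication by a fixed polynomial of degree less than $k$ in each variable;
- summation of one variable over $S$, which gives a function constant in that variable.

The *direction* of a step is the summed variable, or the first variable in the case of a multiplication.

For a product $M$ of $l$ such operators, we can carry out $f^j\leftarrow f^j+Mf^i$ and leave the other registers unchanged at the end. Split $M=M''M'$ into two nearly equal parts, let $f^o$ be the third register, and recursively perform
$$
f^o\leftarrow f^o+M'f^i,\quad f^j\leftarrow f^j+M''f^o,\quad f^o\leftarrow f^o+M'f^i,\quad f^j\leftarrow f^j+M''f^o.
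$$
In characteristic two, this restores $f^o$ and adds $M''M'f^i$ to $f^j$. It takes at most $4^{\lceil\log_2l\rceil}\le4l^2$ elementary steps. By induction, the rightmost operator in $M$ is only ever applied to the original content of $f^i$.

Start from $f_0=(\tilde s(x),0,0)$. Multiplying $\tilde s(x)$ by $\tilde L(x',x)$ and summing the $k$ variables of $x$ gives $\widetilde{Ls}(x')$. Add this to the second register. Multiplying $\widetilde{Ls}(x')$ by $\widetilde{L^{-1}}(x,x')$ and summing the $k$ variables of $x'$ gives $\tilde s(x)$. Add this to the first register. We obtain states $f_0,\dots,f_T$, with $T\le8(k+1)^2$ and
$$
f_T=(0,\widetilde{Ls}(x'),0).
$$
The number of steps and their directions depend only on $k$, and the steps themselves do not depend on $s$. Multiplications act only on $\tilde s$ and $\widetilde{Ls}$. Hence every $f_t$ has degree less than $2k$ in each variable.

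**Step 2: the matrices.** Let $\ell\subset\Omega$ be a line in the direction of step $t$. The new state on $\ell$ is a function $\phi_{t,\ell}$ of the old state on $\ell$. This function is an involution, so it is injective.

A *label* on $\ell$ is a triple $P$ of univariate polynomials of degree less than $2k$. For every label, $\phi_{t,\ell}P$ has degree less than $3k$. Index $\mathbb R^{K_0}$ by the $T\cdot q^{2k-1}\cdot q^{6k}$ triples $(t,\ell,P)$.

Let $v\in\mathbb R^{K_0}$, $\omega\in\Omega$ and $\tau\in\mathbb F^3$, and let $\ell$ be the line through $\omega$ in the direction of step $t$. Define input and output tables
$$
(I_tv)(\omega,\tau)=\sum_{P:\,P(\omega)=\tau}v(t,\ell,P),\qquad
(O_tv)(\omega,\tau)=\sum_{P:\,(\phi_{t,\ell}P)(\omega)=\tau}v(t,\ell,P).
$$
Each table has $m$ entries. With $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ the field trace, the Fourier transform of a table $U$ is
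$$
\widehat U(\omega,\xi)=\sum_\tau(-1)^{\mathrm{Tr}(\xi\cdot\tau)}U(\omega,\tau),\qquad\xi\in\mathbb F^3.
$$
Set
$$
Fv=\frac T{q^4}\,\widehat{I_1v},\qquad
G_Lv=\bigl(O_1v-I_2v,\ \dots,\ O_{T-1}v-I_Tv,\ \widehat{O_Tv}\bigr).
$$
The entries of both matrices lie in $[-1,1]$. Finally, let
$$
w(L,s)(t,\ell,P)=\theta\,\mathbf 1\{P=f_{t-1}|_\ell\}.
$$
This is a probability vector. All these objects can be computed by enumeration in time polynomial in $K_0$.

**Step 3: properties (i) and (ii).** For $w=w(L,s)$,
$$
(I_tw)(\omega,\tau)=\theta\,\mathbf 1\{\tau=f_{t-1}(\omega)\},\qquad
(O_tw)(\omega,\tau)=\theta\,\mathbf 1\{\tau=f_t(\omega)\}.
$$
The first $T-1$ tables in $G_Lw$ therefore vanish. The last has entries $\theta(-1)^{\mathrm{Tr}(\xi_2\widetilde{Ls}(x'))}$. The exponent is a fixed $\mathbb F_2$-linear form in $Ls$, which proves (ii).

Since $T\theta/q^4=1/m$, we have $Fw=c(s)/m$, where $c(s)_{\omega,\xi}=(-1)^{\mathrm{Tr}(\xi_1\tilde s(x))}$. By orthogonality of characters, $c(s)^\top c(s')/m$ is the fraction of points $x$ with $\tilde s(x)=\widetilde{s'}(x)$. For $s\ne s'$, the Schwartz–Zippel lemma bounds this fraction by $k^2/q$. This proves (i).

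**Step 4: property (iii).** Define a norm on tables by
$$
\|U\|_*=q^{-1}\sum_\omega\|U(\omega,\cdot)\|_2.
$$
Parseval's identity reads $\|\widehat U(\omega,\cdot)\|_2=q^{3/2}\|U(\omega,\cdot)\|_2$. Together with the comparison of $\ell_1$ and $\ell_2$ norms, it gives
$$
q^{-4}\|\widehat U\|_1\le\|U\|_*\le\min\{\|U\|_1,\|\widehat U\|_1\}.\tag{2}
$$

Fix $t$ and $\ell$, and write $\mu=v(t,\ell,\cdot)$. For $\omega\in\ell$,
$$
\|(I_tv)(\omega,\cdot)\|_2^2-\|\mu\|_2^2=\sum_{P\ne P'}\mu(P)\mu(P')\,\mathbf 1\{P(\omega)=P'(\omega)\}.
$$
Distinct labels agree at fewer than $3k$ points of $\ell$. The absolute value of the right side, averaged over $\omega\in\ell$, is therefore at most $(3k/q)\|\mu\|_1^2$. Using $|a-b|\le\sqrt{|a^2-b^2|}$ for $a,b\ge0$, and then Jensen's inequality, we obtain
$$
\Bigl|\,q^{-1}\sum_{\omega\in\ell}\|(I_tv)(\omega,\cdot)\|_2-\|\mu\|_2\Bigr|\le\sqrt{3k/q}\,\|\mu\|_1.
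$$

The same bound holds for $O_t$, because $\phi_{t,\ell}$ maps distinct labels to distinct triples of degree less than $3k$. The lines in a given direction partition $\Omega$, so summing over them gives
$$
\|I_tv\|_*\le\|O_tv\|_*+2\sqrt{3k/q}\,\|v(t,\cdot,\cdot)\|_1.
$$
By (2), $\|O_tv\|_*\le\|I_{t+1}v\|_*+\|O_tv-I_{t+1}v\|_1$ for $t<T$, and $\|O_Tv\|_*\le\|\widehat{O_Tv}\|_1$. Chaining these inequalities yields
$$
\|I_1v\|_*\le\|G_Lv\|_1+2\sqrt{3k/q}\,\|v\|_1.
$$
Finally, (2) gives $\|Fv\|_1\le T\|I_1v\|_*$, which proves (iii). ∎

### A.3. Proof of Proposition 2

For $v\in\mathbb R^K$, write $v_{\rm vis}$ for its $4m$ visible coordinates and $v_b$ for its coordinates in block $b$.

**Step 1: reduction to the visible weights.** Every hidden topic gives probability at least $1-3/q$ to the blank word, so any two are within $3/q$ in total variation.

To transport $\alpha$ to $\alpha'$, leave the common mass of each visible topic in place, and match as much hidden mass as possible with hidden mass. The remaining mass is at most $\|(\alpha-\alpha')_{\rm vis}\|_1$. Hence
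$$
W(\alpha,\alpha')\le\|(\alpha-\alpha')_{\rm vis}\|_1+3/q.\tag{3}
$$

**Step 2: an approximate inverse bound.** Put $z_h=\sum_{i,j}(-1)^{i+j}v_{h,i,j}$. Expanding the $2\times2$ array $v_{h,\cdot,\cdot}$ in characters shows that
$$
\sum_{i,j}|v_{h,i,j}|\le|z_h|+2\sum_i\Bigl|\sum_jv_{h,i,j}\Bigr|+2\sum_j\Bigl|\sum_iv_{h,i,j}\Bigr|.
$$
The row and column coordinates of $A^0v$ are these row and column sums multiplied by $(1-2/q)/2$. Subtracting the coordinates with $\sigma=-1$ from those with $\sigma=+1$ gives
$$
\frac1{qm}\Bigl(z-\sum_bFv_b\Bigr)\quad\text{on the link words},\qquad
\frac1{qTm}\,G_{L_b}v_b\quad\text{on the words of block }b.
$$
By Proposition 1(iii),
$$
\|z\|_1\le\Bigl\|z-\sum_bFv_b\Bigr\|_1+T\sum_b\|G_{L_b}v_b\|_1+\varepsilon_0\|v\|_1.
$$
These groups of words are disjoint, so $\|v_{\rm vis}\|_1\le T^2mq\|A^0v\|_1+\varepsilon_0\|v\|_1$. We also have $\|A^0v\|_1\le2\|Av\|_1$ and $2T^2\le q$. Thus, with $\Lambda=q^{2k+5}$,
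$$
\|v_{\rm vis}\|_1\le\Lambda\|Av\|_1+\varepsilon_0\|v\|_1\qquad\text{for all }v\in\mathbb R^K.\tag{4}
$$

**Step 3: the estimator.** We use a minimum distance estimator in the manner of [28, 29]. The right side of (4) is the support function of the compact convex set
$$
\{A^\top g+e:\ \|g\|_\infty\le\Lambda,\ \|e\|_\infty\le\varepsilon_0\}.
$$
By (4), this set contains every $f\in\{\pm1\}^{4m}$, extended by zero on the hidden topics. Choose a representation $f=A^\top g_f+e_f$ for each such $f$. With $X$ the vector of word frequencies, let
$$
\hat\alpha\in\arg\min_{\alpha'\in\Delta_K}\ \max_f|g_f^\top(X-A\alpha')|.
$$
Then
$$
\|(\hat\alpha-\alpha)_{\rm vis}\|_1=\max_ff^\top(\hat\alpha-\alpha)\le2\max_f|g_f^\top(X-A\alpha)|+2\varepsilon_0.
$$
By Hoeffding's lemma and the sub-Gaussian maximal inequality, the first term has expectation at most
$$
2\Lambda\sqrt{\frac{2(4m+1)\log2}N}\le6\Lambda\sqrt{\frac mN}=6q^{13/2-k}\le\frac6q.
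$$
By (3), the risk is at most $2\varepsilon_0+9/q$. Since $T\le11k^2$ and $k\ge8$, this is at most $30k^3/\sqrt q$. ∎

### A.4. Proof of Proposition 3

A visible topic gives probability at least $1/4$ to its row word and to its column word. Every other topic gives probability zero to at least one of them. A visible topic is therefore at distance at least $1/4$ from all other topics.

Under $\mathbb P_1$, $\bar c$ is a sign vector, so $\alpha^{\mathbf s}$ vanishes on half of the visible topics. These topics have $\beta$-mass $1/4$. Hence $W(\alpha^{\mathbf s},\beta)\ge1/16$.

Under $\mathbb P_0$, Proposition 1(i) gives
$$
\mathbb E_0\|\bar c\|_2^2/m\le B^{-1}+2^{-n}+k^2/q.
$$
By (3), $W(\alpha^{\mathbf s},\beta)\le\|\bar c\|_1/(2m)+3/q$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.5. Proof of Proposition 4

An anchor word appears with probability at most $N'/K\le B^{-1/k}\le q^{-8}$. It therefore suffices to simulate a document from $A^0\alpha^{\mathbf s}$. All rational probabilities below can be sampled in polynomial time with negligible total error.

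**Step 1: the part that does not depend on the secrets.** Under $\alpha^{\mathbf s}$, every visible row and column has mass $1/(4m)$, and every block has mass $1/(2B)$. The link signs are unbiased, because
$$
\sum_{i,j}(-1)^{i+j}\alpha^{\mathbf s}_{h,i,j}=\frac{\bar c_h}{2m}=\sum_b(F\alpha^{\mathbf s}_{b,\cdot})_h.
$$
By Proposition 1(ii), the sign of a block word is unbiased unless $\iota$ is a readout row. In that case its mean is $\theta(-1)^{\lambda_\iota(L_bs_b)}$.

The document with its readout signs erased thus has a known law, which depends on neither the $L_b$ nor the $s_b$. Sample this partial document first. Abort if some block occurs more than $k$ times. The probability of aborting is at most
$$
B(N'/B)^{k+1}\le B^{-1/k}.
$$

**Step 2: the matrices.** Treat each block $b$ independently. Let $\lambda^{(1)},\dots,\lambda^{(t)}$, with $t\le k$, be the forms attached to its erased signs, repetitions included. Choose a basis $\mu_1,\dots,\mu_r$ of their span.

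Request $r$ fresh oracle samples $(a_l,y_l)$, and abort if the $a_l$ are linearly dependent. Over all blocks, this has probability at most $B2^{k-n}\le2^{k-n/2}$. Otherwise, draw $L_b$ uniformly from the invertible matrices satisfying
$$
\mu_l(L_bx)=a_l\cdot x\qquad\text{for all }x\in\mathbb F_2^n,\ l\le r.
$$
This is done by completing the $\mu_l$ to a fixed basis and the $a_l$ to a uniformly random basis.

The group $GL_n(\mathbb F_2)$ acts transitively on linearly independent $r$-tuples. Conditionally on the partial document and on not aborting, the $L_b$ are therefore independent and uniform. They are also independent of the oracle's secret and noise.

**Step 3: the missing signs.** Put $u=(\mu_l(L_bs_b))_{l\le r}$. There are known characters $\chi_1,\dots,\chi_t$ of $\mathbb F_2^r$ with $(-1)^{\lambda^{(j)}(L_bs_b)}=\chi_j(u)$. The required law of the signs is
$$
P(\sigma\mid u)=2^{-t}\prod_{j\le t}\bigl(1+\theta\sigma_j\chi_j(u)\bigr)=2^{-t}\sum_{J\subseteq[t]}\theta^{|J|}\sigma_J\,\chi_J(u),
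$$
where $\sigma_J$ and $\chi_J$ denote products over $J$.

Let $\rho=1-2\nu$, and let $|\chi|\le k$ be the number of coordinates on which a character $\chi$ depends. Given the oracle labels $y=(y_l)_{l\le r}$, draw the signs from
$$
Q(\sigma\mid y)=2^{-t}\sum_{J\subseteq[t]}\theta^{|J|}\rho^{-|\chi_J|}\sigma_J\,\chi_J(y).
$$
This sums to one over $\sigma$. It is nonnegative for large $k$, since $\theta\le q^{-k}$ and
$$
2^tQ(\sigma\mid y)\ge1-\rho^{-k}\bigl((1+\theta)^k-1\bigr)\ge1-2k(\rho q)^{-k}.
$$
If $e$ has independent $\mathrm{Bernoulli}(\nu)$ coordinates, then $\mathbb E\chi(u+e)=\rho^{|\chi|}\chi(u)$. Consequently,
$$
\mathbb E_e\,Q(\sigma\mid u+e)=P(\sigma\mid u).\tag{5}
$$

With the planted oracle, $y=(\mu_l(L_bs))_{l\le r}+e$, with the same secret $s$ in all blocks and independent noise. By (5), the output has the law required under $\mathbb P_1$.

With the null oracle, $y$ is uniform and independent of $L_b$. It has the law of $u+e$ for a uniform $u$ independent of $L_b$, independently across blocks. Under $\mathbb P_0$, given the matrices, the vectors $(\mu_l(L_bs_b))_{l\le r}$ are likewise independent and uniform. By (5), the output has the law required under $\mathbb P_0$.

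Finally, compute $A$ from $L_1,\dots,L_B$. The algorithm runs in time $K^{O(1)}$ and aborts with probability $o(1)$. ∎

### A.6. Proof of Theorem 2

**Choice of parameters.** Recall that $n=k^k$, $N=q^{8k}$, $B\le K\le BN$ and $N'=\lfloor B^{1-1/k}\rfloor$. Proposition 2 gives the upper bound, with $\varepsilon=30k^3/\sqrt q$.

(a) Fix an integer $a\ge8+4/\gamma$. Let $q$ be the least power of two with $q\ge k^a$, and let $B=N^a$. Then $K=n^{O(1)}$, $N\le K^{1/a}$ and $B\ge K^{a/(a+1)}$. Moreover $\varepsilon\le30k^{3-a/2}$, and $\log K\le k^2$ for large $k$. The stated bounds follow.

(b) We may take $c$ in Assumption 2 to be rational. Let $B=2^{\lfloor n^{c/2}\rfloor}$, and let $q$ be the least power of two with $q\ge k^8$. Then $N\le n^{72}=(\log K)^{O(1)}$, $K=B^{1+o(1)}$ and $\varepsilon\le30/k$.

(c) Use the same $B$, and let $q$ be the least power of two with $q\ge B^{3/\log\log B}$. Since $\log\log B\sim(c/2)k\log k$, we have $N=B^{O(1/\log k)}$ and $K=B^{1+o(1)}$. Also
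$$
\varepsilon=B^{-(3/2-o(1))/\log\log B}\le K^{-1/\log\log K}.
$$

In all three cases, $q\ge k^8$ and $q^{8k}\le B\le2^{n/2}$ for large $k$. Time $K^{O(1)}$ is $n^{O(1)}$ in case (a), and is eventually below $2^{n^c}$ in cases (b) and (c).

**The lower bound.** Let $\hat W$ be efficient. Run the algorithm of Proposition 4, sample a second document from $A\beta$, and compute $\hat W$. Accept with probability
$$
\psi=\min\{1,\max\{0,16\hat W\}\}.
$$
This is an LPN distinguisher with running time $K^{O(1)}$. The relevant assumption and Proposition 4 give $\mathbb E_1\psi-\mathbb E_0\psi=o(1)$.

Write $W=W(\alpha^{\mathbf s},\beta)$. Under $\mathbb P_1$, Proposition 3 gives $|\hat W-W|\ge(1-\psi)/16$. Under $\mathbb P_0$, we use $|\hat W-W|\ge\psi/16-W$. Therefore
$$
\mathbb E_1|\hat W-W|+\mathbb E_0|\hat W-W|\ge\frac{1-\mathbb E_1\psi+\mathbb E_0\psi}{16}-\mathbb E_0W=\frac1{16}-o(1).
$$
Each term on the left is an average of risks over $A\in\mathfrak A_k$ and $\alpha\in\Delta_K$. The largest such risk is thus at least $1/32-o(1)$.

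The distinguisher knows $\beta$ and may pass it to the estimator. Given an efficient $\hat\alpha$, it can therefore use $\hat W=W(\hat\alpha,\beta)$, computed by linear programming. The error of this estimator is at most $W(\hat\alpha,\alpha)$, which proves the last assertion. ∎

### A.7. Proof of Theorem 3

Apply the estimator of Proposition 2 to each document. The resulting plug-in estimator has risk at most $2\varepsilon$. By Markov's inequality, $W(\hat\alpha,\hat\beta)\pm2\varepsilon/\delta$ is honest.

Now let $I$ be efficient and honest. By Proposition 3,
$$
\mathbb P_1(\sup I\ge1/16)\ge1-\delta.
$$
This event can be checked efficiently. As in Appendix A.6, its probability under $\mathbb P_0$ is then at least $1-\delta-o(1)$.

Honesty also gives $\mathbb P_0(\inf I\le W)\ge1-\delta$. With $\mathbb P_0$-probability at least $1-2\delta-o(1)$, both events occur, and then $|I|\ge1/16-W$. Since $\mathbb E_0W\to0$,
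$$
\mathbb E_0|I|\ge\frac{1-2\delta}{16}-o(1).
$$
The left side is an average over $A\in\mathfrak A_k$ and $\alpha\in\Delta_K$, which proves the theorem. ∎
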